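# A characterization of M-smoothers through backfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive model can be fitted robustly by running backfitting with a robust univariate smoother. This is known to be justified for local $M$-estimators that share one score function and one global scale. We ask which other smoothers could be used. We work at the population level, under a correct additive model with bounded components and symmetric unimodal errors. The smoothers are defined by equivariant location functionals with bounded influence function, subject to mild continuity and differentiability conditions. With three covariates, backfitting recovers the components for every design density bounded away from zero and infinity if and only if all the smoothers agree, on the distributions that the algorithm can meet, with a single fixed-scale $M$-functional. Under normal errors, this excludes using Huber smoothers with different tuning constants for different covariates. Also under normal errors, we construct strongly dependent designs on which the iterates tend to infinity for trimmed means, for the Hodges–Lehmann functional and for the usual Huber smoother with a local MAD scale. With two covariates, strictly monotone functionals are consistent for every such density.

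**Keywords:** Additive models; Fisher-consistency; Influence function; Location functionals; Robust smoothing

## 1 Introduction

Suppose that a response $Y$ and covariates $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$ follow the additive model

$$Y=g_0(\mathbf X)+u,\qquad g_0(\mathbf X)=\mu_0+\sum_{j=1}^d g_{0,j}(X_j),\tag{1}$$

where $\mathbb E g_{0,j}(X_j)=0$ and the error $u=\sigma_0\varepsilon$ is symmetric and independent of $\mathbf X$. Backfitting (Friedman and Stuetzle, 1981) estimates each component in turn by smoothing the partial residuals against the corresponding covariate. Its theory for linear smoothers goes back to Breiman and Friedman (1985) and Buja *et al.* (1989), and Lee *et al.* (2010) treat local quantiles.

Boente, Martínez and Salibián-Barrera (2017) studied backfitting with local $M$-estimators. They showed that its population version is a coordinate descent for $\mathbb E\rho\{(Y-m(\mathbf X))/\sigma_0\}$ over additive functions $m$, and that the minimizer is $g_0$. Their argument uses the same loss $\rho$ and the same scale $\sigma_0$ at every point and for every covariate.

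Many robust smoothers are not of this form. Those of Boente and Fraiman (1989) and Härdle and Tsybakov (1988) estimate the scale locally, and running trimmed means involve no loss function. One might also tune the smoother separately for each covariate. All of these smoothers have the same target when $d=1$, and $g_0$ is a fixed point of the population algorithm for each of them. Is the common loss only a convenience of the proof?

In this paper, we show that it is necessary. We consider equivariant location functionals that are weakly continuous at the relevant distributions and differentiable at the error distribution, with a bounded influence function. For such a functional, the backfitting equations identify a bounded $g_0$ under every design exactly when the functional solves the $M$-equation whose score is its own influence function. If this fails, or if the smoothers have different scores, there is a three-covariate design, with density bounded away from zero and infinity, on which the algorithm stays away from $g_0$ for an open set of starting values. For several standard scale equivariant smoothers and normal errors, the iterates can even tend to infinity. These examples have strongly dependent covariates, but no outliers and no model error.

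The closest characterizations come from the theory of elicitation. A functional defined by minimizing an expected loss has convex level sets (Osband, 1985), and converses were obtained by Weber (2006) and Steinwart *et al.* (2014). Dimitriadis *et al.* (2024) characterize the losses that give consistent $M$-estimators in semiparametric regression. This does not cover backfitting, which need not minimize anything. Noarov and Roth (2023) show that, without convex level sets, the true regression function may fail to be calibrated. That obstruction is absent from (1), where the truth always solves the backfitting equations. Our difficulty is the presence of other solutions. We borrow the use of level sets from this literature, but a non-convex level set does not suffice by itself: with two covariates and normal errors, trimmed means are consistent.

Section 2 introduces the backfitting equations and characterizes their Fisher-consistency. Section 2.1 studies the population algorithm, and Section 3 gives a consequence for samples with categorical covariates. Section 4 applies the results to standard smoothers. The proofs are collected in the Appendix.

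## 2 The backfitting equations of a location functional

Throughout, components and starting functions are bounded and measurable. A design is *regular* if $\mathbf X$ has a density on $[0,1]^d$ that is bounded away from zero and infinity. We write $F$ for the law of $u$ and $\delta_t$ for the point mass at $t$.

Let $T$ be a real functional defined on the probability laws on $\mathbb R$. We denote by $T(W)$ its value at the law of $W$, and by $T(W\mid X_j)$ its value at the conditional law. The backfitting equations for an additive function $m$ are

$$T(Y-m(\mathbf X))=0,\qquad T(Y-m(\mathbf X)\mid X_j)=0\ \text{ a.s.},\quad 1\le j\le d.\tag{2}$$

For a fixed-scale $M$-functional, these are the first order conditions in Theorem 2.2 of Boente *et al.* (2017). We use the following assumptions.

**E1** The error $u$ has a bounded, even density that is non-increasing in $|t|$.

**T1** $T(W+a)=T(W)+a$ for all $a\in\mathbb R$, and $T(-W)=-T(W)$.

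**T2** $T$ is weakly continuous at $G*F$ for every compactly supported law $G$.

**T3** There is a bounded measurable $\psi$ such that $T(H)=\int\psi\,dH+o(\|H-F\|)$ as the total variation distance $\|H-F\|$ tends to zero.

**Remark 2.1.** The conditional laws of the partial residuals all have the form $G*F$, so **T2** asks for qualitative robustness only where the algorithm operates. Assumption **T3** concerns the single law $F$ and identifies $\psi$ as the influence function (Hampel *et al.*, 1986). We assume neither monotonicity nor scale equivariance. Global minimizers of bounded losses are generally excluded by **T2**, since they can jump between modes.

Define

$$\tau(G)=T(G*F),\qquad \Psi(t)=\mathbb E\,\psi(t+u).$$

We say that $T$ is of **$M$-type** if

$$\int\Psi\big(t-\tau(G)\big)\,dG(t)=0\quad\text{for every compactly supported }G.\tag{3}$$

Equivalently, $\int\psi(y-T(H))\,dH(y)=0$ for all such $H=G*F$. The next proposition shows that $T$ then agrees on these laws with a fixed-scale $M$-functional. It also shows that (3) is almost incompatible with scale equivariance, that is, with $T(aW)=aT(W)$ for $a>0$.

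**Proposition 2.1.** *Assume **E1** and **T1**–**T3**, and let $T$ be of $M$-type.*

*a) $\Psi$ is strictly increasing, so $\tau(G)$ is the only root of $\theta\mapsto\int\Psi(t-\theta)\,dG(t)$.*

*b) If $T$ is also scale equivariant, then $T(H)$ is a median of $H$ at every law $H$ where $T$ is weakly continuous.*

By **T1**, $m=g_0$ always solves (2). Our first theorem determines when there is no other solution.

**Theorem 2.1.** *Assume model (1), **E1** and **T1**–**T3**.*

*a) If $T$ is of $M$-type, then for every $d$ and every law of $\mathbf X$, any bounded additive solution of (2) equals $g_0$ almost surely.*

*b) Otherwise, there are a regular design with $d=3$ and a non-constant additive step function $b$ such that $g_0-b$ solves (2), whatever $g_0$ is.*

Taking $g_0=b$ in part b) gives a non-constant additive regression for which all three marginal regressions $T(Y\mid X_j)$ vanish.

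### 2.1 The population version of the algorithm

We now allow a different functional $T_j$ for each covariate, with associated $\tau_j$ and $\Psi_j$.

> **Algorithm 1.** Choose $g_1^{(0)},\dots,g_d^{(0)}$, for instance all equal to zero. For $\ell=1,2,\dots$ and $j=1,\dots,d$, compute
> $$\widetilde g_j(x)=T_j\Big(Y-\sum_{k<j}g_k^{(\ell)}(X_k)-\sum_{k>j}g_k^{(\ell-1)}(X_k)\ \Big|\ X_j=x\Big)$$
> and set $g_j^{(\ell)}=\widetilde g_j-\mathbb E\,\widetilde g_j(X_j)$.

By **T1**, carrying an intercept or postponing the centring to the end of a sweep, as in Boente *et al.* (2017), does not change the centred components.

**Theorem 2.2.** *Assume model (1) and **E1**, and let each $T_j$ satisfy **T1**–**T3**.*

*a) Suppose that all the $T_j$ are of $M$-type and that $\Psi_1=\dots=\Psi_d$. Then, for every regular design and every start, $\|g_j^{(\ell)}-g_{0,j}\|_\infty\to0$ for all $j$.*

*b) Suppose that $d=3$ and that the condition in a) fails. Then there are a regular design, infinitely differentiable components $g_{0,j}$ and an index $k$ such that*

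$$\liminf_{\ell\to\infty}\ \mathbb E\big|g_k^{(\ell)}(X_k)-g_{0,k}(X_k)\big|>0$$

*for all starting functions sufficiently close to zero in the supremum norm.*

Part a) completes the descent argument of Boente *et al.* (2017) by standard means. Part b) is our main result. It shows that the failure in Theorem 2.1 is not confined to an unstable solution that the algorithm would avoid. For scale equivariant functionals the failure can be more severe.

**Theorem 2.3.** *Assume model (1) and **E1**. Let $T_1=T_2=T_3=T$ be scale equivariant and satisfy **T1**–**T3**, with $\Psi(t)\to\Psi_\infty>0$ as $t\to\infty$. Suppose that there is a bounded integer-valued random variable $V$ such that $T$ is weakly continuous at the law of $V$ and $\theta=T(V)$ satisfies*

$$\mathbb P(V=\theta)=0,\qquad \mathbb P(V>\theta)\neq1/2 .$$

*Then there are a regular design with $d=3$, infinitely differentiable components and $c>0$ such that*

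$$\mathbb E\big|g_2^{(\ell)}(X_2)\big|\ge c\,\ell\quad\text{for all large }\ell,$$

*for all starting functions sufficiently close to zero in the supremum norm.*

For strictly monotone functionals, three covariates are needed for a counterexample. The following result is a nonlinear version of a familiar Markov chain argument; see Xia (2009) for linear kernel smoothers.

**Proposition 2.2.** *Assume model (1) with $d=2$ and **E1**, and let $T_1,T_2$ satisfy **T1** and **T2**. Suppose that each $\tau_j$ is non-decreasing in the stochastic order and that $\tau_j((1-p)\delta_0+p\delta_t)>0$ for $0<p\le1$ and $t>0$. Then the conclusion of Theorem 2.2 a) holds.*

**Remark 2.2.** Dependence is also needed, since with independent covariates Algorithm 1 is exact after one sweep. Our designs are close to exact concurvity, and their density bounds depend on the functionals. We do not determine how much dependence a given functional tolerates.

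## 3 The sample version of the algorithm

When the covariates take finitely many values, the sample algorithm applies $T_j$ to the empirical law of the partial residuals at each level of $X_j$, and then centres the result. Denote its iterates by $\widehat g_j^{(\ell)}$. The failure in Theorem 2.2 survives sampling, and no stopping rule removes it.

**Corollary 3.1.** *Under the assumptions of Theorem 2.2 b), there are $c>0$ and a model (1) with three categorical covariates, in which every cell has positive probability, with the following property. For an i.i.d. sample of size $n$ and the algorithm started at zero, almost surely*

$$\inf_{\ell\ge0}\ \max_j\ \big\|\widehat g_j^{(\ell)}-g_{0,j}\big\|_\infty\ge c\quad\text{for all large }n.$$

We do not treat kernel smoothers with shrinking bandwidths.

## 4 Examples

Let $u\sim N(0,\sigma_0^2)$ and $\psi_c(t)=\max(-c,\min(c,t))$. We consider four functionals, taking midpoints when medians or roots are not unique.

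- The *fixed-scale Huber functional* solves $\mathbb E\psi_c((W-\theta)/\sigma_0)=0$.
- The *locally scaled Huber functional* solves the same equation with $\sigma_0$ replaced by the normalized MAD of $W$. It is the median if the MAD is zero.
- The *$\alpha$-trimmed mean* is $(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}H^{-1}(s)\,ds$, for $0<\alpha<1/2$.
- The *Hodges–Lehmann functional* is the median of $(W+W')/2$, where $W'$ is an independent copy of $W$.

**Proposition 4.1.** *For normal errors, all four functionals satisfy **T1**–**T3**.*

*a) Fixed-scale Huber functionals satisfy the condition of Theorem 2.2 a) if and only if their tuning constants are equal.*

*b) Theorem 2.3 applies to every trimmed mean, to the Hodges–Lehmann functional, and to the locally scaled Huber functional with $c\ge1$, including $c=1.345$.*

*c) Proposition 2.2 applies to trimmed means, the Hodges–Lehmann functional and fixed-scale Huber functionals.*

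A $4\times3\times3$ table already exhibits divergence. Let $X_2,X_3\in\{-1,0,1\}$ and $X_1\in\{-1,0,1,*\}$, with probabilities proportional to the following weights.

| Cells | Weight |
|---|---|
| each of the seven cells with $x_1+x_2+x_3=0$ | $1/7+\eta^2$ |
| $(*,1,0)$ | $0.7\,\eta+\eta^2$ |
| $(*,1,1)$ | $0.3\,\eta+\eta^2$ |
| every other cell | $\eta^2$ |

Take $g_{0,2}$ and $g_{0,3}$ linear with a large common positive slope, and take $\eta$ small. The proof of Theorem 2.3 shows that the iterates started at zero tend to infinity for the Hodges–Lehmann functional and for each trimmed mean with $\alpha<0.3$.

The mechanism is as follows. At level $*$, these functionals place the fit strictly between the two main cells, which leaves 70% of large negative residuals and 30% of large positive ones. The other two smoothers regard these residuals as outliers and respond only to their signs. The resulting correction of the slope is proportional to the mean of the sign times $x_2+x_3$, which is $0.3\cdot2-0.7\cdot1<0$. It therefore points away from the truth. An $M$-type functional would have balanced the scores at level $*$.

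## A Appendix: Proofs

We first record some consequences of **E1** and **T1**–**T3**. By **E1**, $\|\delta_t*F-F\|\le C\min(|t|,1)$. Hence $\Psi$ is bounded and Lipschitz, and

$$\tau(G)=\int\Psi\,dG+o\Big(\int\min(|t|,1)\,dG(t)\Big).\tag{A.1}$$

By **T1**, $\tau$ is translation equivariant and odd, and $\tau(\delta_t)=t$. Applying (A.1) to $\delta_t$ and to $(1-\eta)\delta_0+\eta\delta_t$ shows that

$$\Psi(t)=t+o(t)\ \text{ as }t\to0,\qquad \Psi(-t)=-\Psi(t).\tag{A.2}$$

By **T2**, $\tau$ is weakly continuous at every compactly supported law. It is therefore bounded and uniformly continuous on the laws supported in a given compact interval.

Finally, let $h_j=g_{0,j}-g_j$ be the current errors in Algorithm 1. Up to additive constants, the $j$-th update is

$$h_j(x)\ \leftarrow\ -\tau_j\Big(\sum_{k\ne j}h_k(X_k)\ \Big|\ X_j=x\Big).\tag{A.3}$$

Adding constants to the inputs of (A.3) only adds a constant to its output, so we may recentre the errors whenever convenient.

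**Proof of Proposition 2.1.** a) For $s,t>0$, continuity gives $p\in(0,1)$ with $\tau(p\delta_t+(1-p)\delta_{-s})=0$. By (3), $p\Psi(t)=(1-p)\Psi(s)$. Taking $s$ small and using (A.2), we get $\Psi>0$ on $(0,\infty)$.

Fix $t>0$. For each $|\theta|<t$, some $p$ satisfies $\tau(p\delta_t+(1-p)\delta_{-t})=\theta$, and (3) forces

$$p=p(\theta)=\frac{\Psi(t+\theta)}{\Psi(t+\theta)+\Psi(t-\theta)} .$$

Thus $p(\cdot)$ is injective and continuous, with $p(0)=1/2$ and $p(\theta)\to1$ as $\theta\uparrow t$. It follows that $\Psi(t+\theta)>\Psi(t-\theta)$ for $0<\theta<t$. Since $t$ is arbitrary and $\Psi$ is odd, $\Psi$ is strictly increasing.

b) Let $V\sim H$ be independent of $u$, let $\theta=T(H)$, and let $V_\lambda$ be $V$ truncated to $[-\lambda,\lambda]$. By scale equivariance and continuity,

$$\theta_\lambda=\tau(\lambda V_\lambda)/\lambda=T(V_\lambda+u/\lambda)\to\theta\qquad(\lambda\to\infty).$$

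By (3), $\mathbb E\Psi(\lambda(V_\lambda-\theta_\lambda))=0$. The integrand is bounded in absolute value by $\sup\Psi$, and it tends to $\operatorname{sign}(V-\theta)\sup\Psi$ on $\{V\ne\theta\}$. Hence $|\mathbb P(V>\theta)-\mathbb P(V<\theta)|\le\mathbb P(V=\theta)$, so $\theta$ is a median. □

**Proof of Theorem 2.1.** a) We use the usual argument for uniqueness of a root in robust regression (see, for example, Mei *et al.*, 2018). Write $g_0-m=b=\sum_jb_j(X_j)$ with bounded $b_j$. By (2) and (3), $\mathbb E[\Psi(b)\mid X_j]=0$ for all $j$. Hence $\mathbb E[\Psi(b)b]=\sum_j\mathbb E[\Psi(b)b_j]=0$. Since $t\Psi(t)>0$ for $t\ne0$, we get $b=0$ almost surely.

b) *Step 1: a failure of convexity.* After a translation and possibly a reflection, there is a compactly supported $G$ with $\tau(G)=0$ and $\int\Psi\,dG>0$. By (A.1), $\tau((1-\eta)\delta_0+\eta G)>0$ for some $\eta\in(0,1)$. Shifting $\delta_0$ and $G$ slightly to the left gives laws $A_0,A_1$ with

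$$\tau(A_0)<0,\qquad\tau(A_\eta)>0,\qquad\tau(A_1)<0,\tag{A.4}$$

where $A_s=(1-s)A_0+sA_1$. By continuity, we may assume that $A_0$ and $A_1$ both have support exactly $\Lambda=\{ak:k\in\mathbb Z,\ |k|\le r\}$, for some $a>0$ and some integer $r$. Let $\check A_s$ be the reflection of $A_s$, and put $\bar A=(A_\eta+\check A_\eta)/2$.

*Step 2: a sum that is almost independent of each term.* For an integer $L>r$, let $\mathbf Z$ take values in $\{-L,\dots,L\}^3$, with

$$\mathbb P(\mathbf Z=\mathbf z)\ \propto\ \bar A\big(\{a(z_1+z_2+z_3)\}\big)+L^{-3}.$$

Put $S=a(Z_1+Z_2+Z_3)$. The law $Q_z$ of $S$ given $Z_j=z$ does not depend on $j$, and

$$Q_z(\{ak\})\ \propto\ \big(\bar A(\{ak\})+L^{-3}\big)\,(2L+1-|k-z|)_+ .$$

For $|k|\le r$, the last factor equals $(2L+1-|z|)(1+O(1/L))$ uniformly in $z$, and $2L+1-|z|>L$. The terms containing $L^{-3}$ add up to $O(1/L)$. Therefore $D_z=Q_z-\bar A$ tends to zero in total variation as $L\to\infty$, uniformly in $z$.

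*Step 3: decomposition into laws with $\tau=0$.* Fix $L$ large. For all $z$ and all $s\in[0,1]$, the measure $A_s+D_z$ is then a probability law with the same support as $Q_z$. Indeed, it is positive on $\Lambda$ and equals $Q_z$ outside $\Lambda$. The inequalities (A.4) also persist after adding $D_z$.

Hence $\tau(A_s+D_z)$ vanishes at a point of $(0,\eta)$ and at a point of $(\eta,1)$. This expresses $A_\eta+D_z$ as a strict mixture of two laws with $\tau=0$. The same holds for $\check A_\eta+D_z$. As $Q_z$ is the average of these two laws,

$$Q_z=\sum_{i=1}^4\pi_{z,i}N_{z,i},\qquad \pi_{z,i}>0,\quad\tau(N_{z,i})=0,$$

where every $N_{z,i}$ has the same support as $Q_z$.

*Step 4: the design.* Given $\mathbf Z$, draw $U_1,U_2,U_3$ independently with

$$\mathbb P(U_j=i\mid\mathbf Z)=\pi_{Z_j,i}\,N_{Z_j,i}(\{S\})/Q_{Z_j}(\{S\})>0 .$$

The law of $S$ given $(Z_j,U_j)=(z,i)$ is then $N_{z,i}$. Divide $[0,1]$ into equal intervals indexed by the pairs $(z,i)$. Given $(\mathbf Z,\mathbf U)$, let the $X_j$ be independent and uniform on the intervals indexed by $(Z_j,U_j)$.

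Every cell has positive probability, so the design is regular. Also, $S=b(\mathbf X)$ for a non-constant additive step function $b$. For $m=g_0-b$ we have $Y-m(\mathbf X)=S+u$, and $\tau(S\mid X_j)=0$ by construction. Finally, $\tau(S)=0$ because $S$ is symmetric. □

**Proof of Theorem 2.2 a).** By Proposition 2.1, all the $\tau_j(G)$ equal the minimizer $\tau(G)$ of $\theta\mapsto\int\rho(t-\theta)\,dG(t)$, where $\rho(t)=\int_0^t\Psi$. Since $c|t|-c'\le\rho(t)\le C|t|$ for some positive constants, $|\tau(G)|$ is bounded in terms of $\int|t|\,dG$.

Run (A.3) without centring. Let $b$ and $b'$ be the values of $\sum_kh_k$ before and after an update of $h_j$. Then $\mathbb E[\Psi(b')\mid X_j]=0$, and $b-b'$ is a function of $X_j$. If $C_\Psi$ is the Lipschitz constant of $\Psi$, convexity gives

$$\rho(b)\ge\rho(b')+\Psi(b')(b-b')+\{\Psi(b)-\Psi(b')\}^2/(2C_\Psi).$$

Thus $\mathbb E\rho(b)$ decreases, $\mathbb E|b|$ stays bounded, and $\Psi(b)-\Psi(b')\to0$ in $L_2$. Consequently, $\mathbb E[\Psi(b)\mid X_j]\to0$ in $L_2$ for every $j$.

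Put $\bar h_k=h_k-\int_0^1h_k$, so that $b=\int b+\sum_k\bar h_k$. By regularity, $\int|b|$ stays bounded, and hence so does $\int|\bar h_k|\le2\int|b|$. Regularity also gives

$$\mathbb E\Big[\Big|\sum_{k\ne j}\bar h_k(X_k)\Big|\ \Big|\ X_j=x\Big]\le C\sum_{k\neq j}\int|\bar h_k|.\tag{A.5}$$

By (A.3), the oscillations of the updated $h_j$ are uniformly bounded. So the $\bar h_j$ and $b$ are uniformly bounded, and

$$\mathbb E[\Psi(b)b]=\Big(\int b\Big)\mathbb E\Psi(b)+\sum_j\mathbb E\big[\bar h_j\,\mathbb E(\Psi(b)\mid X_j)\big]\to0 .$$

It follows that $\int|b|\to0$, and hence $\int|\bar h_k|\to0$. By (A.5), (A.3) and continuity of $\tau$ at $\delta_0$, the oscillation of each $h_j$ tends to zero. Since $g_j^{(\ell)}-g_{0,j}$ has mean zero, the result follows. □

**The designs for Theorems 2.2 b) and 2.3.** We perturb an exactly concurvous design and then separate one slow direction from the fast ones, as in the method of averaging.

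Let $I=\{-L,\dots,L\}$ with $L\ge1$. Let $\mathbb E_0$ denote expectation under the uniform law $\nu_0$ on $\{\mathbf z\in I^3:z_1+z_2+z_3=0\}$. Write $p(z)$ for its common marginal, $v=\mathbb E_0Z_1^2$ and $P_j=\mathbb E_0(\,\cdot\mid Z_j)$.

Give $X_1$ a finite set $\mathcal S$ of extra levels. Each $s\in\mathcal S$ has a weight $\gamma_s>0$ and a law $\nu_s$ for $(Z_2,Z_3)\in I^2$, with expectation $\mathbb E_s$. The design on $(I\cup\mathcal S)\times I^2$ is proportional to

$$\nu_0+\eta\sum_{s\in\mathcal S}\gamma_s\,\delta_s\otimes\nu_s+\eta^2\times(\text{counting measure}).\tag{A.6}$$

A sweep of (A.3) depends only on $(h_2,h_3)$. We call this pair the *state*, and centre it under $p$. Let $\iota(z)=z$, and define the slope of $h:I\to\mathbb R$ by $\beta(h)=\sum_zp(z)\,z\,h(z)/v$. Put

$$\lambda(h_2,h_3)=\{\beta(h_2)+2\beta(h_3)\}/3 .$$

Each state is uniquely of the form $\lambda\cdot(\iota,\iota)+\mathbf k$. Here $\mathbf k=(k_2,k_3)$ belongs to the space $\mathcal V$ of centred pairs with $\lambda(\mathbf k)=0$.

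Let $B$ be the least squares sweep under $\nu_0$. It maps $(h_2,h_3)$ to $(h_2',h_3')$ through

$$h_1=-P_1(h_2+h_3),\qquad h_2'=-P_2(h_1+h_3),\qquad h_3'=-P_3(h_1+h_2').$$

**Lemma A.1.** *$B$ maps $\mathcal V$ into itself, and $\|B\mathbf k\|\le\varrho\|\mathbf k\|$ for some norm on $\mathcal V$ and some $\varrho<1$.*

*Proof.* By exchangeability, $\mathbb E_0(Z_j\mid Z_k)=-Z_k/2$ for $j\ne k$. Hence

$$\beta\big(P_j\,h(Z_k)\big)=-\beta(h)/2.\tag{A.7}$$

So $B$ maps the slopes $(\beta_2,\beta_3)$ to $\big((\beta_2+3\beta_3)/4,\ (3\beta_2+5\beta_3)/8\big)$, which preserves $\beta_2+2\beta_3$. It also preserves centring.

Define $\|\mathbf k\|$ as the $L_2(\nu_0)$ norm of $r=(\mathrm{Id}-P_1)(k_2(Z_2)+k_3(Z_3))$. If $r=0$, then $k_1+k_2+k_3=0$ on the support of $\nu_0$ for some function $k_1$. Comparing the points $(1,z,-z-1)$ and $(0,z+1,-z-1)$ gives

$$k_2(z+1)-k_2(z)=k_1(1)-k_1(0),\qquad -L\le z<L .$$

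The same holds for $k_3$. Thus $\mathbf k$ is a multiple of $(\iota,\iota)$, and so it is zero. We have therefore defined a norm.

The residual associated with $B\mathbf k$ is $(\mathrm{Id}-P_1)(\mathrm{Id}-P_3)(\mathrm{Id}-P_2)r$. It has the same norm as $r$ only if $P_2r=P_3r=P_1r=0$. As $r$ is additive, this forces $r=0$. Compactness of the unit sphere gives $\varrho<1$. □

**Lemma A.2.** *There is a constant $M$, independent of $\eta$, with the following property. If $\eta$ is small, a sweep of (A.3) under (A.6) maps any state $(\lambda,\mathbf k)$ with $\|\mathbf k\|\le M\eta$ to a state $(\lambda',\mathbf k')$ with $\|\mathbf k'\|<M\eta$ and*

$$\lambda'=\lambda-\frac{2\eta}{3v}\,K+o(\eta),\qquad K=\sum_{s\in\mathcal S}\gamma_s\,\mathbb E_s\big[\Psi_2(R_s)Z_2+\Psi_3(R_s)Z_3\big].$$

*Here $R_s=h_1(s)+\lambda(Z_2+Z_3)$, where $h_1$ is the result of the first update. The remainder is uniform over $\lambda\in\mathbb R$ and $\|\mathbf k\|\le M\eta$.*

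*Proof.* Fix any $M$ for the moment. The remainders below may depend on $M$, but not on $\lambda$.

Condition on $X_1=z\in I$. Outside an event of probability $O(\eta^2)$ the covariates sum to zero, and then $\lambda z+h_2+h_3=k_2+k_3=O(\eta)$. Translation equivariance, (A.1), (A.2) and boundedness of $\Psi_1$ give

$$h_1(z)=\lambda z+k_1(z),\qquad k_1=-P_1(k_2+k_3)+o(\eta).$$

Next condition on $X_2=z$, and consider $\lambda z+h_1+h_3$. On the part of the design coming from $\nu_0$, which has weight $p(z)$, it equals $k_1+k_3=O(\eta)$. On the part coming from $\nu_s$, which has weight $O(\eta)$, it equals $R_s+O(\eta)$. The remaining weight is $O(\eta^2)$. The remainder in (A.1) is therefore $o(\eta)$, however large $R_s$ is. Since $\Psi_2$ is bounded and Lipschitz, the new second error is $\lambda\iota+\tilde k_2$, where

$$\tilde k_2=-P_2(k_1+k_3)-\eta f_2+o(\eta),\qquad f_j(z)=\frac1{p(z)}\sum_s\gamma_s\,\mathbb E_s\big[\Psi_j(R_s)\mathbf 1_{\{Z_j=z\}}\big].$$

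In the same way, the new third error is $\lambda\iota+\tilde k_3$, where $\tilde k_3=-P_3(k_1+\tilde k_2)-\eta f_3+o(\eta)$.

Before centring, the new state is thus

$$\lambda\cdot(\iota,\iota)+B\mathbf k+\eta\,\mathbf e+o(\eta),\qquad \mathbf e=\big(-f_2,\ P_3f_2(Z_2)-f_3\big).$$

By (A.7), $\lambda(\mathbf e)=-\tfrac23\{\beta(f_2)+\beta(f_3)\}=-2K/(3v)$, which gives the formula for $\lambda'$.

The $f_j$ are bounded by a constant that depends on none of $M$, $\lambda$ and $\eta$. Hence $\|\mathbf k'\|\le\varrho M\eta+C\eta+o(\eta)$, with $C$ independent of $M$. It suffices to take $M=(C+1)/(1-\varrho)$. □

**Proof of Theorem 2.2 b).** *Step 1: two incompatible smoothers.* We claim that there are $j\ne k$ and a compactly supported $G$ with

$$\int\Psi_k\big(t-\tau_j(G)\big)\,dG(t)\neq0 .$$

Suppose not, and let $\{j,k,l\}=\{1,2,3\}$. For $s,t>0$, choose $p\in(0,1)$ with $\tau_j(p\delta_t+(1-p)\delta_{-s})=0$. Then $p\Psi_i(t)=(1-p)\Psi_i(s)$ for $i=k,l$, so $\Psi_k(t)\Psi_l(s)=\Psi_l(t)\Psi_k(s)$. Dividing by $s$ and letting $s\to0$ gives $\Psi_k=\Psi_l$, by (A.2). All the scores are then equal and every $T_j$ is of $M$-type, contrary to the hypothesis.

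Relabel the covariates cyclically so that $j=1$; Step 4 returns to the original order. We take $k=2$. If $k=3$, exchange the roles of $Z_2$ and $Z_3$ in the laws $\nu_s$ below, which is allowed by the symmetric form of $K$. Reflecting $G$ if necessary, we may assume that the integral equals $-2\Delta<0$.

*Step 2: the extra levels.* Let $C_2=\sup|\Psi_2|$, and fix $\lambda_2>0$ with $\Psi_2(\lambda_2)>0$. For $\lambda_1\in(0,\lambda_2)$, let $\lambda_1V$ be a variable with law $G$ rounded to the lattice $\lambda_1\mathbb Z$. Put

$$D(\lambda)=\mathbb E\,\Psi_2\big(\lambda V-\tau_1(\lambda V)\big).$$

By continuity and (A.2), we can fix $\lambda_1$ so small that

$$D(\lambda_1)\le-\Delta,\qquad 0<\Psi_2(\lambda_1)\le\frac{\Delta\,\Psi_2(\lambda_2)}{4C_2}.$$

For a positive integer $w$, use two extra levels:

- the first has weight $1$ and $(Z_2,Z_3)=(w,V)$;
- the second has weight $\gamma=2C_2w/\Psi_2(\lambda_2)$ and $(Z_2,Z_3)=(\pm1,0)$ with equal probabilities.

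Take $L\ge\max(w,\max|V|)$.

Uniformly over $\lambda\in[\lambda_1,\lambda_2]$ and $\|\mathbf k\|\le M\eta$, continuity gives $h_1(s)=-\tau_1(\lambda(Z_2+Z_3))+o(1)$ as $\eta\to0$, with the law computed under $\nu_s$. Hence $K=K_0(\lambda)+o(1)$, where

$$K_0(\lambda)=wD(\lambda)+\mathbb E\big[V\,\Psi_3(\lambda V-\tau_1(\lambda V))\big]+\gamma\Psi_2(\lambda).$$

The middle term is bounded by a constant $C_3$ that does not depend on $w$. Therefore

$$K_0(\lambda_1)\le-w\Delta/2+C_3,\qquad K_0(\lambda_2)\ge wC_2-C_3 .$$

Fix $w$ so that $K_0(\lambda_1)<0<K_0(\lambda_2)$.

*Step 3: a trapping region.* Let

$$\mathcal K=\{(\lambda,\mathbf k):\lambda_1\le\lambda\le\lambda_2,\ \|\mathbf k\|\le M\eta\}.$$

The function $K_0$ is continuous. By Lemma A.2, for small $\eta$ a sweep changes $\lambda$ by $O(\eta)$. It increases $\lambda$ on a fixed neighbourhood of $\lambda_1$ and decreases it on a fixed neighbourhood of $\lambda_2$. Hence a sweep maps $\mathcal K$ into its interior. Fix such an $\eta$, small enough that also

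$$h_2(1)-h_2(0)\ge\lambda_1/2\quad\text{throughout }\mathcal K.\tag{A.8}$$

*Step 4: a regular design and smooth components.* Replace the levels of each covariate by equal subintervals of $[0,1]$, and spread the mass of each cell uniformly. The resulting design is regular. The conditional law of the other covariates given $X_j=x$ is constant on each subinterval. Hence every update (A.3) produces a step function, and on step functions the dynamics are those just studied.

Follow an orbit that starts in $\mathcal K$. After at least one sweep, stop when the covariate that was first in the original order is about to be updated, and call the errors $h_1^*,h_2^*,h_3^*$. If the true components are the centred $h_j^*$, then Algorithm 1 started at zero continues this orbit.

Now take instead centred versions of uniformly bounded, infinitely differentiable functions that agree with the $h_j^*$ outside sets of small probability, and take any start close to zero. By **T2**, the first finitely many updates produce step functions as close as we wish to those of the unperturbed orbit, up to constants. That orbit lies in the interior of $\mathcal K$, so the perturbed orbit enters $\mathcal K$ and stays there. The conclusion follows from (A.8). □

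**Proof of Theorem 2.3.** Since $\mathbb E\operatorname{sign}(V-\theta)\neq0$, there is an integer $w$ with

$$\kappa=\mathbb E\big[(w+V)\operatorname{sign}(V-\theta)\big]<0 .$$

Use (A.6) with one extra level $*$, of weight $1$, at which $(Z_2,Z_3)=(w,V)$. Take $L\ge\max(1,|w|,\max|V|)$. Let $2\zeta>0$ be the distance from $\theta$ to the support of $V$.

Consider a state with $\lambda\ge\lambda_1\ge1$ and $\|\mathbf k\|\le M\eta$. By equivariance,

$$h_1(*)=-\lambda\{w+T(H)\},$$

where, apart from a mass $O(\eta)$, $H$ is the law of $V+u/\lambda+O(\eta)$. By continuity at the law of $V$, we have $|T(H)-\theta|\le\zeta$ for all such states once $\lambda_1$ is large and $\eta$ is small. Then $R_*=\lambda(V-T(H))$ has the sign of $V-\theta$, and $|R_*|\ge\zeta\lambda_1$. Increasing $\lambda_1$ if necessary,

$$K=\mathbb E[\Psi(R_*)(w+V)]\le\Psi_\infty\kappa/2<0 .$$

The remainder in Lemma A.2 is uniform in $\lambda$. So for a fixed small $\eta$, the region $\{\lambda\ge\lambda_1,\ \|\mathbf k\|\le M\eta\}$ is mapped into its interior, and each sweep increases $\lambda$ by at least a fixed positive amount. Thus $h_2(1)-h_2(0)$ grows at least linearly in the number of sweeps. Step 4 of the previous proof transfers this to a regular design, smooth components and all starts near zero. Since $g_{0,2}$ is bounded, the theorem follows. □

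**Proof of Proposition 2.2.** By regularity, the conditional law of each covariate given the other is at least $\kappa$ times its marginal law, for some $\kappa\in(0,1]$. By monotonicity, the oscillation of the output of (A.3) is at most that of its input.

Let $a$ and $b$ be the essential infimum and supremum of $h_2$, and suppose that $b-a\ge2t>0$. One of the events $\{h_2\ge a+t\}$ and $\{h_2\le b-t\}$ has probability at least $1/2$. By symmetry, assume it is the first. The conditional law of $h_2(X_2)$ given $X_1$ then dominates $(1-\kappa/2)\delta_a+(\kappa/2)\delta_{a+t}$. The updated error therefore satisfies

$$a+\tau_1\big((1-\kappa/2)\delta_0+(\kappa/2)\delta_t\big)\le-h_1\le b .$$

So the oscillation falls by a fixed positive amount in each sweep for as long as it is at least $2t$. Since $t$ is arbitrary, it tends to zero. □

**Proof of Corollary 3.1.** Use the finite design from the proof of Theorem 2.2 b), with the centred $h_j^*$ as true components. Apply the Glivenko–Cantelli theorem in each cell and the law of large numbers to the cell frequencies. Almost surely, the empirical law of $\sum_{k\ne j}h_k(X_k)+u$ at each level of $X_j$ converges to its population counterpart in Kolmogorov distance, uniformly in the $h_k$.

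For bounded $h_k$, the population laws lie in a weakly compact set, at each point of which $T_j$ is continuous. Hence the sample updates converge to the population updates uniformly on bounded sets.

The population sweep maps $\mathcal K$ onto a compact subset of its interior. So, for all large $n$, the sample sweep maps $\mathcal K$ into itself. Any initial partial sweep caused by the relabelling also ends in $\mathcal K$. By (A.8), we may take $c=\lambda_1/4$. □

**Proof of Proposition 4.1.** Assumption **T1** is immediate. Trimmed means are weakly continuous everywhere. The other functionals are weakly continuous wherever their defining medians and roots are unique and the MAD, if used, is positive. This holds at $G*F$, which has a positive density, so **T2** follows.

The influence functions below are classical (Hampel *et al.*, 1986); we check the remainder in **T3**. Put $e=\|H-F\|$, and let $f$ be the density of $F$.

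*Trimmed mean.* Let $\chi$ denote truncation to $[\alpha,1-\alpha]$, and let $q=F^{-1}(1-\alpha)$. Then

$$(1-2\alpha)T(H)=-\int\{\chi(H(y))-\chi(F(y))\}\,dy .$$

The integrand equals $\{H(y)-F(y)\}\mathbf 1_{\{|y|\le q\}}$ outside a set of length $O(e)$, on which the two differ by $O(e)$. Integration by parts gives **T3** with $\psi=\psi_q/(1-2\alpha)$.

*Hodges–Lehmann.* Uniformly in $\theta$, and also with a strict inequality on the left,

$$\mathbb P_H(W+W'\le2\theta)=(F*F)(2\theta)+2\int F(2\theta-y)\,d(H-F)(y)+O(e^2).$$

Hence $T(H)=O(e)$. Expanding at $\theta=0$ gives **T3** with $\psi=(F-1/2)/\int f^2$.

*Huber.* In both cases the scale $s$ tends to $\sigma_0$ as $e\to0$. The function $\varphi(\theta,s)=\int\psi_c((y-\theta)/s)\,dF(y)$ is continuously differentiable and decreasing in $\theta$. It satisfies $\varphi(0,s)=0$ and $\partial_\theta\varphi(0,\sigma_0)=-(2\Phi(c)-1)/\sigma_0$, where $\Phi$ is the standard normal distribution function. The defining equation is

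$$\varphi(\theta,s)=-\int\psi_c\big((y-\theta)/s\big)\,d(H-F)(y).$$

It gives $\theta=O(e)$, and the integrand then converges uniformly to $\psi_c(y/\sigma_0)$. Hence **T3** holds with $\psi(y)=\sigma_0\psi_c(y/\sigma_0)/(2\Phi(c)-1)$.

In every case $\Psi$ has a positive limit $\Psi_\infty$ at infinity.

a) Fixed-scale Huber functionals are of $M$-type by definition. Their limit $\Psi_\infty=\sigma_0c/(2\Phi(c)-1)$ is strictly increasing in $c$, so different constants give different scores.

b) The three functionals are scale equivariant, so it remains to choose $V$.

- For the trimmed mean, take $V$ Bernoulli with parameter $p\in(\alpha,1/2)$. Then $\theta=(p-\alpha)/(1-2\alpha)\in(0,1)$.
- For the Hodges–Lehmann functional, take $V$ Bernoulli with parameter $0.3$. The pair average equals $0$, $1/2$ and $1$ with probabilities $0.49$, $0.42$ and $0.09$. Its unique median is $\theta=1/2$.
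- For the locally scaled Huber functional, let $V$ equal $-1$, $0$ and $1$ with probabilities $0.25$, $0.45$ and $0.30$. The median and the raw MAD are unique and equal $0$ and $1$, so $s>1.48$. For $c\ge1$, no residual is truncated near $\mathbb EV=0.05$, which is therefore the unique root $\theta$.

In each case $T$ is continuous at the law of $V$, $\theta$ is not an atom, and $\mathbb P(V>\theta)<1/2$. The table in Section 4 is the case $p=0.3$ and $w=L=1$ of the proof of Theorem 2.3, for which $\kappa=-0.1$.

c) These functionals are non-decreasing in the stochastic order. For $p,t>0$, the distribution function of $((1-p)\delta_0+p\delta_t)*F$ lies strictly below $F$ everywhere, so each of them is positive at this law. □
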